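# The Exact Violation of Weak Duality for Higher-Order Weakly Generalized Adjacent Epiderivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak duality for the higher-order weakly generalized adjacent epiderivative rests on a global inclusion, which is known for cone-convex maps. For every order $m\ge2$, this inclusion is characterized in two settings in Banach spaces. A closed bounded set satisfies it if and only if it contains the relative boundary of its closed convex hull. A map that equals its profile map, has a closed epigraph, and has a nonzero positive scalarization with a continuous affine minorant satisfies it if and only if it is cone-convex. For such data, in Gâteaux smooth spaces and on a domain with at least two points, the largest violation of weak duality at regular dual solutions is then computed over all affine perturbations. It is the same for the Mond-Weir and Wolfe duals and for all $m\ge2$, and it equals the least upward shift that moves the epigraph into its own star kernel.

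## 1. Introduction

Derivatives and epiderivatives of set-valued maps [1, 2] are the usual means of constructing differentiable dual problems in set-valued optimization. Li et al. [3] and Chen et al. [4] obtained higher-order duality theorems under convexity type assumptions. To weaken such assumptions, Wang and Li [5] replaced the translate $S-p$ in the $m$th-order adjacent set by its cone hull. Their weak duality theorems depend on the inclusion

$$S-p\subset G\text{-}T^{\flat(m)}_S(p,u_1,\dots,u_{m-1}),\qquad u_1,\dots,u_{m-1}\in S-p,\tag{1.1}$$

where $S$ is an epigraph. In [5, Proposition 3.14] the inclusion was stated for cone-convexlike maps, and that statement was corrected by Wang [6]. The argument is valid for cone-convex maps. Related derivatives were studied by Wang et al. [7] and Wang and Yu [8], and Anh [9] obtained duality theorems with radial epiderivatives.

These works give sufficient conditions. We know of no converse to (1.1), and of no estimate for the failure of weak duality without convexity. The closest result is due to Borwein [10], who characterized convex and starshaped closed sets by their tangent cones $T_S(q)$. However, (1.1) concerns the tangent cones of $\operatorname{cone}(S-p)$ at $q-p$. These contain $T_S(q)$ and can be the whole space at a boundary point $q$. Moreover, $\operatorname{cone}(S-p)$ need not be closed, and the tangential criterion for starshapedness fails for these larger cones (Remark 3.9).

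Motivated by [5, 6, 10], we ask how far (1.1) extends beyond convexity and by how much weak duality can fail. For closed bounded sets, (1.1) permits exactly those holes which lie in the relative interior of the closed convex hull (Theorem 3.2). For profile maps with a closed epigraph and an affinely minorized scalarization, it forces cone-convexity (Theorem 3.8). In smooth spaces we then find the exact violation of weak duality (Theorems 4.4, 4.5 and 5.2). For instance, let $F=f+\mathbb R_+$, where $f$ is a real function on a convex set $E\subset\mathbb R^n$ with a closed epigraph and an affine minorant. For every $m\ge2$, the largest violation at regular dual solutions, over all linear perturbations, is

$$\sup_{x,x'\in E,\ 0<\lambda\le1}\frac{f((1-\lambda)x+\lambda x')-(1-\lambda)f(x)-\lambda f(x')}{\lambda}.\tag{1.2}$$

For $m=1$ it is always zero. Testing a property against all linear perturbations is a classical idea; for quasiconvexity see Crouzeix [11].

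Section 2 contains the definitions and tools. Section 3 treats the inclusion (1.1). Sections 4 and 5 treat the Mond-Weir and Wolfe duals, respectively.

## 2. Preliminaries and Notation

Let $W,X,Y,Z$ be real Banach spaces with $Y\neq\{0\}$. A space is called *smooth* if it has an equivalent norm that is Gâteaux differentiable off the origin. All separable and all reflexive spaces are smooth, and so are finite products of smooth spaces. Let $C\subset Y$ and $D\subset Z$ be pointed closed convex cones with nonempty interiors and dual cones $C^*$ and $D^*$. We fix $c\in\operatorname{int}C$. The case $Z=\{0\}$ is allowed and represents unconstrained problems.

Let $E\subset X$ be nonempty, and let $F:E\to2^Y$ and $G:E\to2^Z$ have nonempty values. We write $\operatorname{epi}F=\{(x,y)\mid x\in E,\ y\in F(x)+C\}$, and call $F$ *$C$-convex* if this set is convex. The map $F+C$ is the profile map of $F$.

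The contingent cone $T_M(u)$ consists of all $v$ such that $u+t_nv_n\in M$ for some $t_n\to0^+$ and $v_n\to v$. It is closed and equals $T_{\overline M}(u)$. For $p\in S\subset W$, put

$$Q_p=\operatorname{cone}(S-p)=\{t(q-p)\mid t\ge0,\ q\in S\}.$$

**Definition 2.1** (see [5]). For $\mathbf u=(u_1,\dots,u_{m-1})\in W^{m-1}$, the $m$th-order generalized adjacent set is

$$G\text{-}T^{\flat(m)}_S(p,\mathbf u)=\Big\{v\ \Big|\ \lim_{h\to0^+}\operatorname{dist}\Big(v,\frac{Q_p-hu_1-\dots-h^{m-1}u_{m-1}}{h^m}\Big)=0\Big\}.\tag{2.1}$$

For $p\in\operatorname{graph}F$, the $m$th-order weakly generalized adjacent epiderivative is

$$d_w^{\flat(m)}F(p,\mathbf u)(x)=\operatorname{WMin}_CP(x),\qquad P(x)=\{y\mid(x,y)\in G\text{-}T^{\flat(m)}_{\operatorname{epi}F}(p,\mathbf u)\},\tag{2.2}$$

where $\operatorname{WMin}_CH=\{y\in H\mid H\cap(y-\operatorname{int}C)=\emptyset\}$.

A set $H$ has the *weak domination property* if $H\subset\operatorname{WMin}_CH+(\operatorname{int}C\cup\{0\})$.

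**Definition 2.2.** The tuple $\mathbf u$ is *admissible* if every $u_i$ lies in $S-p$. For $S=\operatorname{epi}F$, the pair $(p,\mathbf u)$ is *regular* if $p\in\operatorname{graph}F$, $\mathbf u$ is admissible, the set (2.1) is nonempty, and every fibre $P(x)$, $x\in X$, has the weak domination property.

Weak domination is also assumed in [5]. Nonemptiness prevents the dual constraints below from being void.

**Lemma 2.3.** *The set $\mathcal T=G\text{-}T^{\flat(m)}_S(p,\mathbf u)$ is closed and has the following properties.*

(i) *If $m\ge2$ and $\mathbf u=(u,\dots,u)$ with $u\in Q_p$, then $\mathcal T=\liminf_{\tau\to0^+}(Q_p-u)/\tau$. In particular, $0\in\mathcal T\subset T_{Q_p}(u)$.*

(ii) *If $S+\mathbb R_+v\subset S$, then $Q_p$, $T_S(p)$ and $\mathcal T$ are stable under addition of $\mathbb R_+v$.*

(iii) *If $[a,b]\subset S$ for all $a\in S$, then $\mathcal T+\mathbb R_+(b-p)\subset\mathcal T$.*

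(iv) *If $\overline{Q_p}$ is convex and $\mathbf u$ is admissible, then $S-p\subset\mathcal T$.*

*Proof.* Lower limits of sets are closed. In (i), the quotient in (2.1) equals $(Q_p-u)/\tau$ with $\tau=h^m/(h+\dots+h^{m-1})$.

Whenever $Q_p+\mathbb R_+v\subset Q_p$, each quotient in (2.1) has the same property, and hence so does $\mathcal T$. This gives (ii), since the assertions on $Q_p$ and $T_S(p)$ are immediate. It also gives (iii), because a nonnegative combination of $a-p$ and $b-p$ is a nonnegative multiple of $s-p$ with $s\in[a,b]$.

Finally, in (iv), $hu_1+\dots+h^{m-1}u_{m-1}+h^m(q-p)\in\overline{Q_p}$ for all $q\in S$ and $h>0$. □

**Lemma 2.4.** *A closed set $H\ne Y$ with $H+C\subset H$ has the weak domination property.*

*Proof.* Let $y\in H$. Since $\bigcup_{t\ge0}(y-tc+C)=Y$, there is a largest $t\ge0$ with $y-tc\in H$. If this point lay in $H+\operatorname{int}C$, then $t$ could be increased. Hence it is weakly minimal. □

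We use the following published results.

**Lemma 2.5.** *Let $M\subset W$ be closed, $u_0\in M$ and $\varepsilon>0$, and let $J:M\to\mathbb R$ be continuous and bounded below.*

(i) *(Drop theorem [12, 13].) If $B$ is a closed ball at positive distance from $M$, there is $u\in M\cap\operatorname{conv}(\{u_0\}\cup B)$ with $M\cap\operatorname{conv}(\{u\}\cup B)=\{u\}$.*

(ii) *(See [14].) There is $u\in M$ with $J(u)\le J(u_0)$ that minimizes $J+\varepsilon\|\cdot-u\|$ on $M$.*

(iii) *(See [15].) If $W$ is smooth, there is a Gâteaux differentiable, $\varepsilon$-Lipschitz function $g$ on $W$ with $|g|\le\varepsilon$ such that $J+g$ attains its minimum on $M$.*

(iv) *(See [16].) If $M$ is convex, its support points are dense in its boundary.*

The next lemma is a variant of the multidirectional mean value inequality of Clarke and Ledyaev [17].

**Lemma 2.6.** *Let $M\subset W$ be closed, $u_0\in M$ and $0\notin\operatorname{conv}\{w_1,\dots,w_n\}$. Put*

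$$R=\Big\{u_0+\sum t_iw_i\ \Big|\ t\in[0,1]^n\Big\},\qquad R'=\Big\{u_0+\sum t_iw_i\ \Big|\ t\in[0,1]^n,\ \max t_i=1\Big\}.$$

*Suppose that $R'\cap M=\emptyset$ and that $U\supset R$ is open. Then there are $u\in M\cap U$ and a continuous sublinear functional $\Lambda$ such that $\Lambda\ge0$ on $T_M(u)$ and $\Lambda(w_i)<0$ for all $i$. If $W$ is smooth, $\Lambda$ can be taken linear.*

*Proof.* In the smooth case, use a Gâteaux differentiable norm. Choose $\ell\in W^*$ with $\ell(w_i)\le-2$ for all $i$. Since $R$ and $R'$ are compact, there is $\rho\in(0,\operatorname{dist}(R',M))$ such that the closed bounded set $M_0=\{v\in M\mid\operatorname{dist}(v,R)\le\rho\}$ lies in $U$. Consider the continuous convex function

$$J=\ell+N\operatorname{dist}(\cdot,R)^2,\qquad\text{where }N\rho^2>\ell(u_0)+1-\inf_{M_0}\ell.$$

Take $\varepsilon\in(0,1/2]$ with $\varepsilon\|w_i\|\le1$ for all $i$. Lemma 2.5(ii) or (iii) gives a minimizer $u$ of $J+g$ on $M_0$ with $J(u)\le J(u_0)+1$. Here $g=\varepsilon\|\cdot-u\|$ in general, and $g$ is Gâteaux differentiable in the smooth case.

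By the choice of $N$, $\operatorname{dist}(u,R)<\rho$. Thus $u$ is a local minimizer on $M$ of the locally Lipschitz function $J+g$. The directional derivative $\Lambda=(J+g)'(u;\cdot)$ is therefore nonnegative on $T_M(u)$, and it is continuous and sublinear.

Let $r\in R$ be nearest to $u$. Then $r\notin R'$, so $r+tw_i\in R$ for small $t>0$. Hence $\operatorname{dist}(u+tw_i,R)\le\operatorname{dist}(u,R)$, and $\Lambda(w_i)\le-1$.

In the smooth case, the convex function $\operatorname{dist}(\cdot,R)^2$ is majorized by the Gâteaux differentiable function $\|\cdot-r\|^2$, with equality at $u$. So it is Gâteaux differentiable at $u$, and $\Lambda$ is linear. □

## 3. Higher-Order Global Inclusions

We first locate a region in which $Q_p$ is closed.

**Lemma 3.1.** *Let $S$ be closed and $p\in S$. Suppose that either*

(a) *$S$ is bounded and $U=W\setminus T_S(p)$, or*

(b) *$\Phi\in W^*$ is bounded below on $S$ and $U=\{\Phi<0\}\setminus T_S(p)$.*

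*Then $U$ is open and stable under positive multiples, and $\overline{Q_p}\cap U\subset Q_p$.*

*Proof.* Only the inclusion needs proof. Let $v_n\to v\in U$ and $p+t_nv_n\in S$ with $t_n>0$. In both cases $(t_n)$ is bounded. Zero is not a cluster point, because $v\notin T_S(p)$. Hence $p+tv\in S$ for some $t>0$. □

**Theorem 3.2.** *Let $S\subset W$ be nonempty, closed and bounded, and let $m\ge2$. The following are equivalent:*

(i) *the inclusion (1.1) holds for all $p\in S$ and all admissible $\mathbf u$;*

(ii) *$Q_p$ is convex for every $p\in S$;*

(iii) *$S$ contains the boundary of $H=\overline{\operatorname{conv}}\,S$ relative to the closed affine hull of $S$.*

*Proof.* (iii)⇒(ii)⇒(i). A ray from $p\in S$ through another point of $H$ leaves $H$ at a relative boundary point different from $p$. So (iii) gives $Q_p=\operatorname{cone}(H-p)$, which is convex. Lemma 2.3(iv) shows that (ii) implies (i).

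(ii)⇒(iii). We may assume that the closed affine hull is $W\ne\{0\}$. By Lemma 2.5(iv), it suffices to show that each support point $z$ of $H$ lies in $S$. Let $\ell\in W^*\setminus\{0\}$ attain its minimum over $H$ at $z$, and choose $q\in S$ with $\ell(q)>\ell(z)$.

If $z\notin S$, the half-line $z+\mathbb R_+(z-q)$ misses $S$. Since $S$ is closed and bounded, so does $z'+\mathbb R_+(z'-q)$ for some $z'\in\operatorname{conv}S$ near $z$. Let $p$ be the point of $S\cap[z',q]$ nearest to $z'$. Then $z'-p\notin Q_p$, contrary to (ii).

(i)⇒(ii). By Lemma 2.3(i), $Q_p\subset T_{Q_p}(u)$ for all $p\in S$ and $u\in Q_p$. We claim that

$$u_0\in Q_p,\quad w\in\operatorname{conv}Q_p,\quad[u_0,u_0+w]\cap T_S(p)=\emptyset\quad\Longrightarrow\quad u_0+w\in Q_p.\tag{3.1}$$

First let $w\in Q_p$. If $u_0+w\notin Q_p$, then $u_0+w\notin\overline{Q_p}$ by Lemma 3.1. Lemma 2.6 with $n=1$, $M=\overline{Q_p}$ and $U=W\setminus T_S(p)$ then gives $u\in Q_p$ with $w\notin T_{Q_p}(u)$, a contradiction.

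In general, write $w=w_1+\dots+w_k$ with $w_j\in Q_p$. Start at $u_0$ and repeat the steps $w_1/N,\dots,w_k/N$ a total of $N$ times. For large $N$ this polygonal path stays in $U$, and the first case applies to each step. This proves (3.1).

Now suppose that $Q_{p_0}$ is not convex. After a translation,

$$0=\sum_{j=1}^n\lambda_jq_j,\qquad p_0\ne0,\qquad tp_0\notin S\ \text{ for all }t<1,\tag{3.2}$$

where $q_j\in S$, $\lambda_j>0$ and $\sum\lambda_j=1$. Choose $\ell\in W^*$ with $\ell(p_0)=1$, and put $Pv=v-\ell(v)p_0$. Let $\pi$ be a continuous linear projection onto $L=\operatorname{span}\{p_0,q_1,\dots,q_n\}$, and let $|\cdot|$ be a Euclidean norm on $L$. Define

$$J_N(v)=\ell(v)+N\big(|\pi Pv|^2+\|Pv-\pi Pv\|^2\big).$$

Fix $\varepsilon>0$ with $\varepsilon\operatorname{diam}S<1/2$. By Lemma 2.5(ii), some $p_N\in S$ with $J_N(p_N)\le1$ minimizes $J_N+\varepsilon\|\cdot-p_N\|$ on $S$. As $S$ is bounded, $Pp_N\to0$. Since also $\ell(p_N)\le1$, (3.2) gives $p_N\to p_0$. Fix $N$ so large that $p=p_N$ satisfies $\ell(p)>1/2$ and $tp\notin S$ for all $t\le0$.

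For $0\le t<1$ we have $J_N(tp)\le J_N(p)-(1-t)/2$, whereas $\varepsilon\|tp-p\|<(1-t)/2$. Thus $tp\notin S$ for all $t<1$, that is, $-p\notin Q_p$.

The function $s\mapsto J_N'(p;s-p)$ is affine on $L$, because

$$(I-\pi)P\big(p+t(s-p)\big)=(1-t)(I-\pi)Pp\qquad(s\in L).$$

Its value at $0$ is at most $-1/2$. By (3.2), the same is true at some $q_i$, and hence on $[0,q_i]$. On the other hand, $J_N'(p;v)\ge-\varepsilon\|v\|$ for $v\in T_S(p)$. Therefore $s-p\notin T_S(p)$ for every $s\in[0,q_i]$.

Put $u_0=q_i-p$ and $w=\sum_{j\ne i}(\lambda_j/\lambda_i)(q_j-p)$. Then $u_0+w=-p/\lambda_i$, and $[u_0,u_0+w]$ consists of positive multiples of these vectors $s-p$. So (3.1) gives $-p\in Q_p$, a contradiction. □

*Remark 3.3.* Spheres and closed spherical shells therefore satisfy (1.1) at every order. A compact set with infinite-dimensional span satisfies it only if it is convex, since its closed convex hull has empty relative interior.

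We now turn to epigraphs.

**Definition 3.4.** Let $e\in W$ and $S+\mathbb R_+e\subset S$. A *height* of $S$ is a functional $\Phi\in W^*$ that is bounded below on $S$ and has $\Phi(e)=1$. With $\inf\emptyset=+\infty$, put

$$\delta(S)=\inf\{\gamma\ge0\mid[a,b]\subset S\text{ for all }a\in S,\ b\in S+\gamma e\}.\tag{3.3}$$

The condition in (3.3) says that $S+\gamma e$ lies in the star kernel of $S$, and it holds for every $\gamma>\delta(S)$. A closed set $S$ is convex exactly when $\delta(S)=0$.

In Propositions 3.5–3.7, $S$ is nonempty and closed, $S+\mathbb R_+e\subset S$, and $S$ has at least one height. The first proposition shows that only ascending segments need be tested.

**Proposition 3.5.** *Let $\gamma\ge0$. Suppose that $[a,b]\subset S$ whenever $a\in S$, $b\in S+\gamma e$ and $\Phi(a)<\Phi(b)$ for some height $\Phi$. Then $\delta(S)\le\gamma$.*

*Proof.* Replacing $b$ by $b+\varepsilon e$ and letting $\varepsilon\to0^+$, we see that the hypothesis also holds when $\Phi(a)\le\Phi(b)$.

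Fix a height $\Phi_0$, and let $b_1,\dots,b_n\in S+\gamma e$ be ordered by increasing $\Phi_0$. Any convex combination of them lies on a segment $[a,b_n]$ with $a\in\operatorname{conv}\{b_1,\dots,b_{n-1}\}$ and $\Phi_0(a)\le\Phi_0(b_n)$. Induction on $n$ gives

$$H:=\overline{\operatorname{conv}}(S+\gamma e)\subset S.$$

It remains to treat $a\in S$ and $b\in S+\gamma e$ such that $\Phi(a-b)\ge0$ for all heights. Let $\Psi\in W^*$ be bounded below on $H$. Then $\Psi(e)\ge0$, so $\Psi+\varepsilon\Phi_0$ is a positive multiple of a height for every $\varepsilon>0$. Hence $\Psi(a-b)\ge0$. By the separation theorem, $H+\mathbb R_+(a-b)\subset H$. Since $b\in H$, we obtain $[a,b]\subset H\subset S$. □

Next we construct a base point from which a gap in an ascending segment is visible.

**Proposition 3.6.** *Let $\Phi$ be a height, $a,b\in S$, $\Phi(a)<\Phi(b)$, $[a,b]\not\subset S$ and $\varepsilon_0>0$. Then there are $p\in S$ and $k\in[a,b]\setminus\{a,b\}$ such that*

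(i) *$\Phi(s-p)<0$ and $s-p\notin T_S(p)$ for all $s\in[a,k]$;*

(ii) *$k-p\notin Q_p$;*

(iii) *$\|p-b-\eta e+\nu(b-a)\|\le\varepsilon_0\nu$ for some $\eta>0$ and $\nu\ge0$.*

*Proof.* Put $v=b-a$. Choose $t_0\in(0,1)$ and $\eta>0$ with $a+t_0v+\eta e\notin S$. Let $t_1$ be the least $t\in[t_0,1]$ with $a+tv+\eta e\in S$, and put $p_0=a+t_1v+\eta e$. Then

$$a+tv+\tau e\notin S\qquad(t_0\le t<t_1,\ \tau\le\eta).\tag{3.4}$$

Choose $L>1$ with $\Phi(p_0)-L\eta<\inf_S\Phi$, and $\sigma>0$ with $L\sigma<t_1-t_0$. Put $k=p_0-\sigma v-\eta e$. By (3.4), the point $p=p_0$ satisfies

$$\Phi(k-p)<0,\qquad\Phi(p+L(k-p))<\inf_S\Phi,\qquad p+t(k-p)\notin S\quad(1\le t\le L).\tag{3.5}$$

These conditions persist for $p$ near $p_0$. They imply that $p+t(k-p)\notin S$ for all $t\ge1$, and that $\Phi(s-p)<0$ for $s\in[a,k]$.

Let $B$ be the closed ball with centre $k'=p_0-\sigma v$ and radius $\varepsilon<\min\{\operatorname{dist}(k',S),\sigma\varepsilon_0\}$. The drop theorem gives

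$$p=p_0+\mu(r-\sigma v)\in S,\qquad0\le\mu<1,\quad\|r\|\le\varepsilon,$$

such that $S\cap\operatorname{conv}(\{p\}\cup B)=\{p\}$. The compact segment $[k',p_0]$ meets $S$ only at $p_0$, so $p\to p_0$ as $\varepsilon\to0$. Fix $\varepsilon>0$ for which (3.5) holds. Assertion (iii) follows with $\nu=1-t_1+\mu\sigma$.

Let $s=k-\theta v$ with $\theta\ge0$, and put $\tau=(1-\mu)\sigma/((1-\mu)\sigma+\theta)\in(0,1]$. Then

$$p+\tau(s-p+\eta e)=k'+(1-\tau)\mu r\in\operatorname{int}B.$$

Hence, for all $w$ near $s-p$ and all $0<t\le\tau$, the point $p+t(w+\eta e)$ lies in $\operatorname{conv}(\{p\}\cup B)\setminus\{p\}$. It is therefore outside $S$, and so is $p+tw$. This proves (i).

For $s=k$ we have $\tau=1$, so $p+t(k-p)\notin S$ for $0<t\le1$ as well. This proves (ii). □

**Proposition 3.7.** *With $a,b,p$ as in Proposition 3.6, there are $q\in S$ and a continuous sublinear functional $\Lambda$ such that*

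$$\Lambda\ge0\ \text{ on }T_{Q_p}(q-p),\qquad\Lambda(-e)=-1,\qquad\Lambda(b-p)<0.\tag{3.6}$$

*If $W$ is smooth, $\Lambda$ can be taken linear.*

*Proof.* Let $U=\{\Phi<0\}\setminus T_S(p)$. By Lemma 2.3(ii), $U-\mathbb R_+e\subset U$ and $\overline{Q_p}+\mathbb R_+e\subset\overline{Q_p}$.

Write $k=(a+\theta b)/(1+\theta)$ with $\theta>0$, and put $u_0=a-p$ and $w_1=\theta(b-p)$. The segment $I=[u_0,u_0+w_1]$ consists of positive multiples of vectors $s-p$ with $s\in[a,k]$, so $I\subset U$. By Lemma 3.1, its endpoint $u_0+w_1=(1+\theta)(k-p)$ is not in $\overline{Q_p}$. Consequently,

$$(u_0+w_1-\mathbb R_+e)\cap\overline{Q_p}=\emptyset,\qquad w_1\notin\mathbb R_+e.\tag{3.7}$$

The compact sets $I_j=\{u\in I\mid u-je\in\overline{Q_p}\}$, $j\ge1$, decrease. Suppose that they have a common point $u$. Lemma 3.1 gives $t_j>0$ with $p+t_j(u-je)\in S$. Since $\Phi$ is bounded below on $S$, we have $t_j\to0$. But $p+t_ju\in S$, so $u\in T_S(p)$, which contradicts $I\subset U$. Thus $I_j=\emptyset$ for some $j$.

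Put $w_2=-je$. By (3.7) and the choice of $j$, Lemma 2.6 applies to $M=\overline{Q_p}$, $u_0$, $w_1$, $w_2$ and $U$. The resulting point $u\in\overline{Q_p}\cap U$ is a positive multiple of $q-p$ for some $q\in S$, so $T_M(u)=T_{Q_p}(q-p)$. Rescaling $\Lambda$ gives (3.6). □

**Theorem 3.8.** *Let $F=F+C$ have a closed epigraph, and suppose that $\xi(x)+\phi(y)$ is bounded below on $\operatorname{graph}F$ for some $\xi\in X^*$ and $\phi\in C^*\setminus\{0\}$. Let $m\ge2$. Then $F$ is $C$-convex if and only if, for every regular pair $(p,\mathbf u)$ with $p=(x_0,y_0)$,*

$$F(x)-y_0\subset d_w^{\flat(m)}F(p,\mathbf u)(x-x_0)+C\qquad(x\in E).\tag{3.8}$$

*Proof.* If $F$ is $C$-convex, (3.8) follows from Lemma 2.3(iv) and weak domination, as in [5, 6].

Otherwise, take $S=\operatorname{epi}F=\operatorname{graph}F$ and $e=(0,c)$. Since $\phi(c)>0$, the set $S$ has a height. Proposition 3.5 with $\gamma=0$ provides $a,b$ as in Proposition 3.6, so there are $p,q,\Lambda$ satisfying (3.6).

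Take $\mathbf u=(q-p,\dots,q-p)$, and let $\mathcal T$ be the set (2.1). By Lemma 2.3, $\mathcal T$ is nonempty, closed and stable under addition of $\{0\}\times C$, and $\Lambda\ge0$ on $\mathcal T$. Since $\Lambda(x,-tc)\le\Lambda(x,0)-t$ for $t>0$, no fibre of $\mathcal T$ equals $Y$. By Lemma 2.4, $(p,\mathbf u)$ is regular. But (3.8) would give $b-p\in\mathcal T$, contrary to $\Lambda(b-p)<0$. □

*Remark 3.9.* The tangential criterion for starshapedness has no direct analogue here. Let $S$ be the epigraph of $\log(1+x^2)$, which is not starshaped at $b=(0,0)$. If $p$ is a boundary point with positive abscissa, then $Q_p\cap\{x>0\}$ is open, while $Q_p\cap\{x\le0\}$ is convex and contains $b-p$. The other base points are symmetric or trivial. Hence $b-p\in T_{Q_p}(q-p)$ for all $p,q\in S$.

## 4. Higher-Order Mond-Weir Type Weak Duality

Consider the problem

$$(SP)\qquad\min F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset,\quad x\in E.$$

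A pair $(\bar x,\bar y)$ is feasible if $\bar x$ satisfies the constraints and $\bar y\in F(\bar x)$. The map $(F,G)(x)=F(x)\times G(x)$ is ordered by $C\times D$. From now on,

$$W=X\times Y\times Z,\qquad S=\operatorname{epi}(F,G),\qquad e=(0,c,0),\qquad\delta(F,G)=\delta(S).$$

We give $W$ the sum norm and write its points as $b=(x_b,y_b,z_b)$. By (3.3), $\delta(F,G)=+\infty$ unless $G$ is $D$-convex. When $G$ is $D$-convex, $\delta(F,G)$ is the infimum of all $\gamma\ge0$ such that

$$(1-\lambda)F(x)+\lambda\big(F(x')+\gamma c\big)\subset F((1-\lambda)x+\lambda x')+C\qquad(x,x'\in E,\ 0\le\lambda\le1).\tag{4.1}$$

The Mond-Weir dual $(DSP)$ of [5] maximizes $y_0$ over $p=(x_0,y_0,z_0)\in\operatorname{graph}(F,G)$ with $z_0\in-D$, subject to

$$\phi(y)+\psi(z)\ge0\quad\text{for all }x\in X,\ (y,z)\in d_w^{\flat(m)}(F,G)(p,\mathbf u)(x),\tag{4.2}$$

$$\phi\in C^*\setminus\{0\},\qquad\psi\in D^*,\tag{4.3}$$

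$$\psi(z_0)\ge0.\tag{4.4}$$

Our $u_i$ is the triple written $(u_i,v_i,w_i+z_0)$ in [5]. We regard $\mathbf u$ as part of a feasible solution, which is called *regular* if $(p,\mathbf u)$ is regular.

An *affine perturbation* replaces $(F,G)$ by $(F+A,G+B)$, where $A:X\to Y$ is continuous linear and $B:X\to Z$ is continuous affine. The affine homeomorphism

$$\Theta(x,y,z)=(x,\ y+Ax,\ z+B(x))$$

carries the graph and epigraph onto the perturbed ones. Its linear part $\Theta_0$ fixes $e$, so $\delta(F,G)$ is unchanged. Also,

$$G\text{-}T^{\flat(m)}_{\Theta S}(\Theta p,\Theta_0\mathbf u)=\Theta_0\big(G\text{-}T^{\flat(m)}_S(p,\mathbf u)\big).\tag{4.5}$$

**Definition 4.1.** The *violation* $\Gamma_m(F,G)$ is the infimum of all $\gamma\ge0$ such that

$$\phi(y_0)\le\phi(\bar y)+\gamma\phi(c)$$

for every affine perturbation, every feasible pair $(\bar x,\bar y)$ of the perturbed problem, and every regular feasible solution of its $m$th-order dual $(DSP)$.

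**Theorem 4.2** (weak duality with error). *Let $m\ge1$, let $(p,\mathbf u)$ be regular, and let (4.2) and (4.3) hold. Then every feasible pair $(\bar x,\bar y)$ satisfies*

$$\phi(y_0)+\psi(z_0)\le\phi(\bar y)+\delta(F,G)\,\phi(c).\tag{4.6}$$

*Consequently, $\Gamma_m(F,G)\le\delta(F,G)$ for arbitrary $F$ and $G$.*

*Proof.* By weak domination, $\Lambda=(0,\phi,\psi)$ is nonnegative on the nonempty set $\mathcal T=G\text{-}T^{\flat(m)}_S(p,\mathbf u)$. Take $\bar z\in G(\bar x)\cap(-D)$ and $\gamma>\delta(F,G)$, and put $b=(\bar x,\bar y,\bar z)+\gamma e$. Lemma 2.3(iii) gives $\mathcal T+\mathbb R_+(b-p)\subset\mathcal T$, so $\Lambda(b-p)\ge0$. Since $\psi(\bar z)\le0$, (4.6) follows. The last assertion follows from (4.4) and the invariance of $\delta$. □

To show that this bound is exact, we turn the functionals of Section 3 into dual solutions.

**Lemma 4.3.** *Let $m\ge2$, $p\in\operatorname{graph}(F,G)$ and $q\in S$. Let $\Lambda\in W^*$ satisfy $\Lambda(e)=1$ and $\Lambda\ge0$ on $T_{Q_p}(q-p)$. If $b\in S$, and $x_b\ne x_p$ or $z_b=z_p$, then*

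$$\Lambda(p-b)\le\Gamma_m(F,G).$$

*Proof.* Take $\mathbf u=(q-p,\dots,q-p)$ and write $\Lambda=(\xi,\phi,\psi)$. By Lemma 2.3, $\Lambda\ge0$ on the nonempty set $\mathcal T$ in (2.1), which is stable under addition of $\{0\}\times C\times D$. Hence $\phi\in C^*$ and $\psi\in D^*$, with $\phi(c)=1$.

The hypothesis on $b$ and the Hahn-Banach theorem give a continuous linear map $B_0:X\to Z$ with $B_0(x_b-x_p)=z_p-z_b$. Set

$$B(x)=B_0(x-x_p)-z_p,\qquad Ax=\big(\xi(x)-\psi(B_0x)\big)c.$$

Then $\Lambda=(0,\phi,\psi)\circ\Theta_0$, and the $Z$-components of $\Theta p$ and $\Theta b$ are zero.

Thus $\phi(y)+\psi(z)\ge0$ on the set (4.5), and none of its fibres is $Y\times Z$. By Lemma 2.4 for the cone $C\times D$, $(\Theta p,\Theta_0\mathbf u,\phi,\psi)$ is a regular feasible solution of the perturbed dual.

Since $\Theta b\in\Theta S$ has zero $Z$-component, the perturbed problem has a feasible pair $(x_b,\bar y)$ with $y_b+Ax_b\in\bar y+C$. Therefore

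$$\Lambda(p-b)=\phi(y_p+Ax_p)-\phi(y_b+Ax_b)\le\phi(y_p+Ax_p)-\phi(\bar y)\le\Gamma_m(F,G).\qquad\square$$

**Theorem 4.4** (exact violation). *Suppose that*

(i) *$X,Y,Z$ are smooth and $E$ has at least two points;*

(ii) *$F=F+C$, $G=G+D$, and $\operatorname{epi}(F,G)$ is closed;*

(iii) *$\xi(x)+\phi(y)+\psi(z)$ is bounded below on $\operatorname{graph}(F,G)$ for some $\xi\in X^*$, $\phi\in C^*\setminus\{0\}$ and $\psi\in D^*$.*

*Then*

$$\Gamma_m(F,G)=\delta(F,G)\qquad\text{for every }m\ge2.\tag{4.7}$$

*In particular, weak duality of a given order $m\ge2$ holds at all regular dual solutions of all affine perturbations if and only if $F$ is $C$-convex and $G$ is $D$-convex.*

*Proof.* By Theorem 4.2, we may assume that $\gamma=\Gamma_m(F,G)$ is finite, and we must show that $\delta(S)\le\gamma$. By (iii), $S$ has a height, so it suffices to verify the hypothesis of Proposition 3.5. Let $a\in S$ and $b\in S+\gamma e$, with $\Phi(a)<\Phi(b)$ for a height $\Phi$.

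First let $x_a\ne x_b$, and suppose that $[a,b]\not\subset S$. Apply Propositions 3.6 and 3.7 with $\varepsilon_0<\|x_b-x_a\|$ to obtain $p,q\in S=\operatorname{graph}(F,G)$ and a linear $\Lambda$. In Proposition 3.6(iii), either $\nu=0$, so that $p=b+\eta e$ and $z_p=z_b$, or

$$\|x_p-x_b\|\ge\nu\big(\|x_b-x_a\|-\varepsilon_0\big)>0.$$

Lemma 4.3 therefore applies to $b-\gamma e\in S$. It gives $\Lambda(p-b)+\gamma\le\gamma$, which contradicts (3.6).

Now let $x_a=x_b$. By (i), there is $b'\in S+\gamma e$ with $x_{b'}\ne x_a$. After adding a positive multiple of $e$, we have $\Phi(b')>\Phi(a)$. The first case gives $a_t=a+t(b'-a)\in S$ for $0\le t\le1$. For small $t>0$, it also gives $[a_t,b]\subset S$. Letting $t\to0^+$, we obtain $[a,b]\subset S$. □

The epiderivative depends only on the epigraph and the base point. Thus the role of $F=F+C$ and $G=G+D$ is to make every point of $S$ available as a base point. The next theorem drops this condition and covers continuous single-valued problems.

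**Theorem 4.5** (exact violation). *Let $X$ be smooth and $E$ closed and convex. Let $F$ and $G$ have compact convex values and be continuous in the Hausdorff metric. Suppose that*

$$l_{\phi,\psi}(x)=\min\phi(F(x))+\min\psi(G(x))$$

*has a continuous affine minorant whenever $\phi\in C^*$, $\phi(c)=1$ and $\psi\in D^*$. Then (4.7) holds.*

*Proof.* Again let $\gamma=\Gamma_m(F,G)$ be finite, and fix such a pair $(\phi,\psi)$. The function $l=l_{\phi,\psi}$ is continuous. The map $\pi(x,y,z)=(x,\phi(y)+\psi(z))$ carries $S$ onto the closed set $S'=\operatorname{epi}l$, and $e$ to $e'=(0,1)$.

Suppose that $\delta(S')>\gamma$. Propositions 3.5–3.7 give $p',q',b'\in S'$ and a continuous linear functional $\Lambda'$ with

$$\Lambda'\ge0\ \text{ on }T_{Q_{p'}}(q'-p'),\qquad\Lambda'(e')=1,\qquad\Lambda'(p'-b')>\gamma.$$

Write $p'=(x_0,r)$. If $r>l(x_0)$, continuity of $l$ and convexity of $E$ give $Q_{p'}=\operatorname{cone}(E-x_0)\times\mathbb R$. Then $-e'\in T_{Q_{p'}}(q'-p')$, which is impossible. So $r=l(x_0)$, and $p'=\pi p$ for some $p\in\operatorname{graph}(F,G)$. Moreover, $x_{b'}\ne x_0$, since otherwise $b'-p'\in\mathbb R_+e'$.

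Choose $q,b\in S$ with $\pi q=q'$ and $\pi b=b'$. Since $\pi Q_p=Q_{p'}$, the map $\pi$ carries $T_{Q_p}(q-p)$ into $T_{Q_{p'}}(q'-p')$. Now $\Lambda'\circ\pi$ contradicts Lemma 4.3. Hence $\delta(S')\le\gamma$.

Finally, let $(x,y,z)\in[a,b]$ with arbitrary $a\in S$ and $b\in S+\gamma e$. We have shown that $\phi(y)+\psi(z)\ge l_{\phi,\psi}(x)$ for all the pairs considered. By homogeneity and passage to the limit, this holds on $C^*\times D^*$. The set $F(x)\times G(x)+C\times D$ is closed and convex, so it contains $(y,z)$ by separation. Thus $\delta(S)\le\gamma$, and Theorem 4.2 gives equality. □

*Remark 4.6.* For $m=1$, the set (2.1) is $\overline{Q_p}\supset S-p$, so $\Gamma_1(F,G)=0$ for all maps. Under either theorem, the whole violation appears at order two and does not grow afterwards.

For unconstrained scalar problems we take $C=\mathbb R_+$ and $c=1$ and omit $G$. Then (4.1) gives (1.2). We also obtain a sharp estimate of Hyers-Ulam type [18].

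**Corollary 4.7.** *Let $E\subset\mathbb R^n$ be convex, and let $f:E\to\mathbb R$ have a closed epigraph and an affine minorant. Let $\operatorname{conv}f$ be its greatest convex minorant. For $m\ge2$,*

$$\sup_E(f-\operatorname{conv}f)\le\frac n{n+1}\,\Gamma_m(f+\mathbb R_+),$$

*and the constant cannot be reduced.*

*Proof.* We may assume that $E$ is not a singleton and that $\gamma=\Gamma_m(f+\mathbb R_+)=\delta(\operatorname{epi}f)$ is finite. Let $a_0,\dots,a_n\in\operatorname{epi}f$, and let $\lambda_0,\dots,\lambda_n$ be convex weights, of which $\lambda_0$ is the largest. Repeated use of (3.3) gives

$$\lambda_0a_0+\sum_{i\ge1}\lambda_i(a_i+\gamma e)\in\operatorname{epi}f.$$

Since $1-\lambda_0\le n/(n+1)$, Carathéodory's formula for $\operatorname{conv}f$ gives the estimate.

For sharpness, take $f=1-\max_it_i$ on an $n$-simplex with barycentric coordinates $t_i$. Then $\operatorname{conv}f=0$ and $\max f=n/(n+1)$. Also $f\ge0$ and $f((1-\lambda)x+\lambda x')\le(1-\lambda)f(x)+\lambda$, so $\delta(\operatorname{epi}f)\le1$. □

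*Example 4.8.* Let $E=\mathbb R$ and $F=f+\mathbb R_+$, where $f(x)=x(x-1)^2(x+2)$. Take $m\ge2$, $p=(0,0)$ and $u_i=(1,0)$. In the half-plane $x>0$, the cone $Q_p$ is given by $y\ge0$. Hence the set (2.1) is $\mathbb R\times\mathbb R_+$, and $p$ gives a regular dual solution with value $0$. But $f(-1)=-4$, so weak duality fails even without perturbation.

The following unconstrained examples show that the minorant, profile and smoothness assumptions of Theorem 4.4 cannot simply be omitted.

*Example 4.9.* For $F(x)=-x^2+\mathbb R_+$ on $\mathbb R$, every $\overline{Q_p}$ is $\mathbb R^2$. There are no regular pairs, so $\Gamma_m=0$, whereas $\delta=+\infty$.

*Example 4.10.* Let $C=\mathbb R^2_+$ and $F(x)=\{(x^2,-x^2)\}$ on $\mathbb R$. The first component is bounded below, and $F$ is not $C$-convex. At each point of the graph, $\overline{Q_p}$ is a linear image of the convex cone $\mathbb R\times\{y\mid y_1\ge0,\ y_1+y_2\ge0\}$. By Lemma 2.3(iv), (1.1) holds at these points, so $\Gamma_m=0$. Thus one minorant would not suffice in Theorem 4.5 either.

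*Example 4.11.* Let $E=X=\ell^\infty$, $\omega(x)=\limsup|x_k|$ and $F(x)=\max\{0,1-\omega(x)\}+\mathbb R_+$. This map is not $C$-convex, but $\Gamma_2=0$.

Indeed, by (4.5), a regular dual solution for $F+\xi$ gives $p\in S$ and $q=(x,r)\in S$ such that $(\xi,1)$ is nonnegative on $\mathcal T=G\text{-}T_S^{\flat(2)}(p,q-p)$. This set contains $\pm(q-p)$ and all feasible directions of $S$ at $q$. Choose a subsequence with $|x_{k_j}|\to\omega(x)$. Put $w_{k_j}=(-1)^j\operatorname{sgn}x_{k_j}$, with $\operatorname{sgn}0=1$, and $w_k=0$ elsewhere.

For $\|v\|\le1$ and $t>0$, we have $\omega(x+t(v\pm w))\ge\omega(x)$. Hence $(v\pm w,0)\in\mathcal T$, which forces $\xi=0$. If $r>0$, then $(w,-1)\in\mathcal T$, which is impossible. Thus $r=0$. Since $\pm(q-p)\in\mathcal T$, the dual value is $0$, which is the minimum of $F$.

## 5. Higher-Order Wolfe Type Weak Duality

The Wolfe dual $(WDSP)$ of [5] maximizes $\phi(y_0)+\psi(z_0)$ over the same base points, subject only to (4.2) and (4.3). Let $\Gamma^{\mathrm{Wo}}_m(F,G)$ be the infimum of all $\gamma\ge0$ such that

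$$\phi(y_0)+\psi(z_0)\le\phi(\bar y)+\gamma\phi(c)\tag{5.1}$$

for every affine perturbation, every feasible pair of the perturbed problem, and every regular feasible solution of its $m$th-order Wolfe dual.

**Theorem 5.1** (weak duality with error). *For arbitrary $F$, $G$ and $m\ge1$,*

$$\Gamma_m(F,G)\le\Gamma_m^{\mathrm{Wo}}(F,G)\le\delta(F,G).$$

*Proof.* A regular feasible solution of $(DSP)$ is one of $(WDSP)$ and satisfies $\psi(z_0)\ge0$. This gives the first inequality. The second follows by applying (4.6) to each perturbation. □

**Theorem 5.2** (exact violation). *Under the assumptions of Theorem 4.4 or of Theorem 4.5,*

$$\Gamma_m^{\mathrm{Wo}}(F,G)=\Gamma_m(F,G)=\delta(F,G)\qquad\text{for every }m\ge2.$$

*The common value is zero exactly when $F$ is $C$-convex and $G$ is $D$-convex. It is $+\infty$ whenever $G$ is not $D$-convex.*

*Proof.* The equalities follow from Theorem 5.1 and (4.7). Under either set of assumptions $S$ is closed, so the remaining assertions follow from (3.3). □
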